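# Posterior Sampling Determines the Minimax Regret of Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of adversarial contextual bandits within a factor of two, for every policy class, number of arms and horizon. The answer is a martingale quantity, the "sampled variation," whose definition involves no rewards and no optimization over algorithms. It is a bandit counterpart of sequential Rademacher complexity. Unlike bounds based on the information ratio or the decision-estimation coefficient, the characterization leaves no gap depending on the size of the class. It also describes all achievable comparator-dependent regret bounds, and for finite classes a prior-free form of posterior sampling attains each of them within a factor of two. The lower bound comes from an environment that charges for each arm what its information is worth. We extend the characterization, with universal constants, to episodic reinforcement learning with adversarial dynamics. As applications, we find the optimal exponents for nonparametric policy classes and prove a model selection lower bound for arbitrary classes.

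## 1 Introduction

### 1.1 Background

With full information, the minimax regret of an arbitrary comparator class is well understood. It is given up to constants by sequential Rademacher complexity, a supremum over martingales from which the learner has been eliminated (Rakhlin, Sridharan and Tewari, 2015). Upper bounds become martingale inequalities, and lower bounds become examples of martingales.

With bandit feedback, the agent's actions decide what it observes, so it is unclear how to eliminate the learner. The general theory instead bounds regret one round at a time. The Algorithmic Information Ratio (AIR) of Xu and Zeevi (2023), for example, turns Bayesian bounds into frequentist ones at a cost of $\log|\Pi|/\eta$, where $\Pi$ is the comparator class. For a particular class this cost can be far too large.

Xu and Zeevi leave two choices to the designer. One is the potential that measures information, which need not be Shannon entropy. The other is the decision rule, which can be posterior sampling or a minimax rule that seeks information deliberately. This suggests the following question.

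*Is posterior sampling, analyzed with the right potential, optimal for every policy class, and does it yield a formula for minimax regret from which the learner has disappeared?*

### 1.2 Contributions

We answer this question in the adversarial setting, with unrestricted rewards and adaptive environments.

**A formula for minimax regret.** We define the sampled variation $\mathrm{SV}_T(\Pi)$ and prove that the minimax regret lies between $\mathrm{SV}_T(\Pi)/2$ and $\mathrm{SV}_T(\Pi)$ (Theorem 3.1). The class may be infinite and its policies randomized. To our knowledge, no constant-factor characterization of this kind was known for general classes under bandit feedback.

**Optimality of posterior sampling.** If any algorithm guarantees regret $b(\pi)$ against each policy $\pi$ of a finite class, then posterior sampling from suitable algorithmic beliefs guarantees $2b(\pi)$, up to an arbitrarily small error (Theorem 3.2).

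**Applications to contextual bandits.** For policy classes with metric entropy $\varepsilon^{-p}$, the optimal exponent of $T$ is $\max\{1/2,\,p/(p+1)\}$. A two-armed class of Littlestone dimension one has regret $\Theta(\sqrt{T\log T})$. The impossibility of free model selection extends to arbitrary classes.

**Application to reinforcement learning.** For episodic problems with adversarial, history-dependent dynamics, we characterize minimax regret up to constants independent of the episode length, the observations, the actions and the class (Theorem 6.2).

### 1.3 Related literature

The information ratio is due to Russo and Van Roy (2016). It yields adversarial bounds through minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019), and algorithms through the constructions of Lattimore and György (2021) and Xu and Zeevi (2023). Lattimore (2022) shows that it determines the exponent of $T$ in a fixed game with finitely many actions. Foster et al. (2022) give upper and lower bounds through the decision-estimation coefficient, with a $\log|\Pi|$ factor between them. Xu (2026) obtains matching Bellman-type bounds under calibration and growth conditions.

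Our model is the full-information theory of Abernethy et al. (2009) and Rakhlin, Sridharan and Tewari (2015), together with its comparator-dependent version (Foster, Rakhlin and Sridharan, 2015). We borrow several tools from repeated games with incomplete information: splitting of beliefs (Aumann and Maschler, 1995), maximal variation (Mertens and Zamir, 1977) and the dual recursion on payoff vectors (De Meyer, 1996).

Gravin, Peres and Sivan (2016) use full-information adversaries that give all arms the same expected reward. Our adversary also offsets the value of each arm's information, in the spirit of the "fair charge" of Weber (1992). Our duality lemma and the upper half of Theorem 3.1 use standard arguments. The matching lower bound and the episodic theory are the main new steps.

## 2 Preliminaries and definition of sampled variation

### 2.1 Problem formulation

Fix an action set $[K]$, an arbitrary observation set $\mathcal X$ and an episode length $L$. A *policy* $\pi$ maps each partial trajectory $(x_1,a_1,\dots,x_i)$, $i\le L$, to a distribution on $[K]$. A *model* $M$ assigns an observation to every action sequence of length less than $L$, and a reward in $[0,1]$ to every action sequence of length $L$. Let $f_M(\pi)$ be the expected reward of $\pi$ in $M$.

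In round $t=1,\dots,T$, the environment chooses $M_t$ as a function of the agent's actions in earlier rounds. The agent plays one episode, seeing the observations along its path and the final reward $r_t$. Its regret against $\pi$ is

$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(f_{M_t}(\pi)-r_t\big).$$

As in Xu and Zeevi (2023), the comparator is fixed outside the expectation. Randomized environments are mixtures of deterministic ones, so guarantees extend to them by averaging.

Let $\Pi$ be any class of policies. A profile $b:\Pi\to\mathbb R$ is *achievable* if one algorithm has $\mathrm{Reg}_T(\pi)\le b(\pi)$ for all $\pi\in\Pi$ and all environments. The minimax regret $\mathfrak R_T(\Pi)$ is the infimum of the achievable constants.

**Example 1 (Contextual bandits).** When $L=1$, a model is a context $x$ together with a reward vector in $[0,1]^K$. Bandits with expert advice are the case in which the context lists the advice of every expert.

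**Example 2 (Reinforcement learning).** Drawing all transitions in advance represents an episodic MDP or POMDP as a mixture of models. The protocol lets both dynamics and rewards change arbitrarily between episodes.

A *belief* is a finitely supported distribution $\mu$ on $\Pi$. We write $\langle\mu,b\rangle=\sum_\pi\mu(\pi)b(\pi)$. A *splitting* of $\mu$ is a random belief with finitely many values and mean $\mu$.

### 2.2 Sampled variation

Take $L=1$, and write $\mu(a|x)=\sum_\pi\mu(\pi)\pi(a|x)$.

**Definition 2.1 (Sampled variation).** On a finite probability space with filtration $(\mathcal F_t)_{t=0}^T$, a *sampled martingale* consists of adapted beliefs $\mu_t$, adapted arms $a_t$ and $\mathcal F_{t-1}$-measurable contexts $x_t$ such that

$$\mathbb P(a_t=a\mid\mathcal F_{t-1})=\mu_{t-1}(a|x_t),\qquad \mathbb E[\mu_t\mid\mathcal F_{t-1},a_t]=\mu_{t-1}.$$

Its prior is $\mathbb E\mu_0$. Taking the supremum over sampled martingales with prior $\mu$, define

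$$\mathrm{SV}_T(\mu)=\sup\ \mathbb E\sum_{t=1}^T\left(\frac{\mu_t(a_t|x_t)}{\mu_{t-1}(a_t|x_t)}-1\right)_+,\qquad \mathrm{SV}_T(\Pi)=\sup_\mu\mathrm{SV}_T(\mu).\tag{1}$$

If $\mu_t$ had to be independent of $a_t$ given $\mathcal F_{t-1}$, the expected summand would be the expected total variation distance between $\mu_t(\cdot|x_t)$ and $\mu_{t-1}(\cdot|x_t)$. This is the classical variation of a martingale. Bandit feedback enters (1) only because the martingale may look at the sampled arm before it moves.

**Lemma 2.2 (Recursion).** We have $\mathrm{SV}_n(\mu)=\sup_\nu\mathbb E\,G_n(\nu)$, where $\nu$ ranges over splittings of $\mu$ and

$$G_n(\mu)=\sup_{x,\,(\nu_a)}\ \sum_a\Big\{\mathbb E\big(\nu_a(a|x)-\mu(a|x)\big)_++\mu(a|x)\,\mathbb E\,\mathrm{SV}_{n-1}(\nu_a)\Big\}.\tag{2}$$

Here each $\nu_a$ is a splitting of $\mu$. In particular, $\mathrm{SV}_n$ is concave. Moreover, for any sampled martingale of length $n$ with prior $\mu$, the quantity $\mathrm{SV}_{n+n'}(\mu)$ is at least its expected sum in (1) plus $\mathbb E\,\mathrm{SV}_{n'}(\mu_n)$.

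### 2.3 Belief trees and the Bayesian value

Now let $L$ be arbitrary. A *belief tree* rooted at $\mu$ is a finite tree with $L+1$ levels of chance nodes alternating with $L$ levels of decision nodes, followed by leaves. Each node $v$ carries a belief $\mu_v$, and the root carries $\mu$.

- A chance node $v$ has probabilities $P(w|v)>0$ on its children, with $\sum_wP(w|v)\mu_w=\mu_v$.
- A decision node $w$ carries an observation. It has one child $wa$ for each $a\in[K]$, with $\mu_{wa}=\mu_w$.

A strategy $\sigma(a|w)$ induces a law $P_\sigma$ on paths, and $P_\sigma(v)$ is the probability of visiting $v$. These laws form a compact convex set.

Let $P(v)$ be the product of the chance probabilities on the path to $v$. Let $\pi(v)$ be the product of the probabilities that $\pi$ gives to the actions on that path. The *comparator law* is

$$Q(v)=P(v)\sum_\pi\mu_v(\pi)\pi(v).$$

This is a law on paths, because $Q$ equals one at the root and $Q(v)$ is the sum of $Q$ over the children of $v$.

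Define $V_0=0$ and

$$V_n(\mu)=\sup_{\text{tree},\,r}\ \min_\sigma\Big\{\mathbb E_Q\,r-\mathbb E_\sigma\,r+\mathbb E_\sigma V_{n-1}(\mu_{\rm leaf})\Big\},\tag{3}$$

where the tree is rooted at $\mu$ and $r$ maps leaves to $[0,1]$. Joining two trees at their roots shows that $V_n$ is concave. A tree with constant beliefs and zero reward shows that $V_n\ge V_{n-1}$.

**Lemma 2.3 (Duality).** A profile $b$ is achievable if and only if $\langle\mu,b\rangle\ge V_T(\mu)$ for every belief $\mu$. In particular, $\mathfrak R_T(\Pi)=\sup_\mu V_T(\mu)$.

Both lemmas are proved in Appendix A. The recursion (3) still optimizes over the agent in every round, and our task is to remove that optimization.

## 3 Main theorem and algorithm

In Sections 3–5 we take $L=1$.

### 3.1 A two-sided regret bound

**Theorem 3.1 (Sampled variation determines regret).** For every policy class, every $K$ and $T$, and every belief $\mu$,

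$$\tfrac12\,\mathrm{SV}_T(\mu)\le V_T(\mu)\le\mathrm{SV}_T(\mu).$$

Consequently,

$$\tfrac12\,\mathrm{SV}_T(\Pi)\le\mathfrak R_T(\Pi)\le\mathrm{SV}_T(\Pi).$$

A profile $b$ is achievable if $\langle\mu,b\rangle\ge\mathrm{SV}_T(\mu)$ for all $\mu$, and only if $\langle\mu,b\rangle\ge\frac12\mathrm{SV}_T(\mu)$ for all $\mu$.

The proof is in Section 5. It also shows that Thompson sampling has Bayesian regret at most $2\mathfrak R_T(\Pi)$ under every finitely supported prior on comparators and environments.

Neither constant can be improved in the statement for individual beliefs. Take $T=1$ and two constant policies with weights $1-\delta$ and $\delta$. Then $\mathrm{SV}_1=2\delta(1-\delta)$, attained by revealing the policy. Playing the first arm gives $V_1\le\delta$, so the ratio tends to two as $\delta\to0$. At $\delta=1/2$, rewarding only the comparator's arm gives $V_1=\mathrm{SV}_1=1/2$.

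### 3.2 Self-consistent posterior sampling

Let $\Pi$ be finite, and extend $\mathrm{SV}_n$ to nonnegative vectors by homogeneity of degree one. Call $b\in\mathbb R^\Pi$ *$n$-feasible* if $\langle\mu,b\rangle\ge\mathrm{SV}_n(\mu)$ for every $\mu$.

Following Xu and Zeevi (2023), we parameterize an algorithmic belief by a distribution $\alpha$ on $\Pi$ and vectors $0\le\beta_a\le\alpha$. Here $\beta_a(\pi)$ is the probability that the comparator is $\pi$ and arm $a$ pays one. With $n$ rounds remaining, context $x$ and $\Phi=\mathrm{SV}_{n-1}$, put

$$\mathrm{AIR}_b(p;\alpha,\beta)=\sum_{a,\pi}\beta_a(\pi)\big(\pi(a|x)-p_a\big)+\sum_ap_a\big[\Phi(\beta_a)+\Phi(\alpha-\beta_a)\big]-\langle\alpha,b\rangle.$$

When $b=\nabla\Phi(q)$, this is their generalized AIR with potential $-\Phi$, reference $q$ and $\eta=1$.

**Algorithm 1 (Self-consistent posterior sampling).** Input a $T$-feasible $b$ and $\varepsilon>0$. For $n=T,\dots,1$:

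1. Observe $x$. Find $(\alpha,\beta)$ that maximizes $\mathrm{AIR}_b(p;\cdot,\cdot)$ for its own sampling distribution $p=\alpha(\cdot|x)$.
2. Find $(n-1)$-feasible vectors $b^{a,0},b^{a,1}$ such that, for all $\pi\in\Pi$ and $y\in\{0,1\}^K$,
$$\sum_ay_a\big(\pi(a|x)-p_a\big)+\sum_ap_a\,b^{a,y_a}(\pi)\le b(\pi)+\varepsilon.\tag{4}$$
3. Play $a\sim p$, receive $r$, draw $y\sim\mathrm{Bern}(r)$ and replace $b$ by $b^{a,y}$.

**Theorem 3.2 (Regret of Algorithm 1).** Steps 1 and 2 always have solutions, and $\mathrm{Reg}_T(\pi)\le b(\pi)+T\varepsilon$ for the input $b$, every $\pi$ and every environment. If $b'$ is achievable by any algorithm, then $2b'$ is a valid input.

The algorithm needs no prior and no forced exploration, and it always plays a mixture of policies in $\Pi$. We do not claim that it is computationally efficient.

## 4 Applications to contextual bandits

The proofs for this section, in Appendix B, concern martingales only. They neither construct an algorithm nor argue against one.

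### 4.1 Upper bounds by chaining

We use global sequential covers, as in Wu et al. (2022). Let $N(\varepsilon)$ be the least size of a set of maps $g$, from finite context sequences to $[0,1]^K$, with the following property. For every $\pi\in\Pi$ and $x_1,\dots,x_T$, some $g$ satisfies $|g(a|x_{1:t})-\pi(a|x_t)|\le\varepsilon$ for all $t$ and $a$. Any supremum-norm cover has this property.

**Theorem 4.1 (Chaining).** For every integer $m\ge1$,

$$\mathrm{SV}_T(\Pi)\le2^{-m}KT+7\sqrt{KT}\sum_{j=1}^m\sqrt{2^{-j}\log N(2^{-j})}.$$

If $\log N(\varepsilon)=O(\varepsilon^{-p})$, the regret is $O(\sqrt{KT})$ for $p<1$, $O(\sqrt{KT}\log(KT))$ for $p=1$, and $O((KT)^{p/(p+1)})$ for $p>1$. Under a closely related entropy condition, the chaining argument of Foster and Krishnamurthy (2018) gives the larger exponent $(p+2)/(p+4)$ for $0<p<2$.

### 4.2 Lower bounds by random walks

**Lemma 4.2 (Parallel random walks).** Fix distinct arms $a^1,\dots,a^k$, contexts $x^1,\dots,x^d$ and $s\in(0,1]$. Suppose that beliefs $\lambda_{u,z}$, for $u\in[k]$ and $z\in\{0,1\}^d$, satisfy

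$$\lambda_{u,z}(a^v|x^i)=s\,z_i\,\mathbf 1\{u=v\}.$$

Then, for uniform $(u,z)$, $n\ge1$ and $n'\ge0$,

$$\mathrm{SV}_{n+n'}(\mathbb E\lambda_{u,z})\ge\tfrac1{200}\min\{sn,\sqrt{skdn}\}+\mathbb E\,\mathrm{SV}_{n'}(\lambda_{u,z}).$$

**Corollary 4.3 (Three policy classes).**

(a) Let $K=2$, and let $\pi(1|\cdot)$ range over the $[0,1]$-valued functions in a Hölder ball of order $\beta$ on $[0,1]^D$. If $p=D/\beta\ne1$, then $\mathfrak R_T=\Theta(T^{\max\{1/2,\,p/(p+1)\}})$.

(b) Let $K=2$, $\mathcal X=\mathbb N$ and $\Pi=\{\pi_y:y\in\mathbb N\}$, where $\pi_y$ plays arm 1 exactly on context $y$. Then $\mathfrak R_T=\Theta(\sqrt{T\log T})$.

(c) On contexts $[d]$ and arms $\{0,\dots,k\}$, let $\pi_{u,z}(i)=uz_i$ for $u\in[k]$ and $z\in\{0,1\}^d$. Then $\mathfrak R_T=\Omega(\sqrt{kdT})$ for $T\ge kd$.

In (a), full information permits regret $O(\sqrt T)$ for every $p<2$ (Rakhlin, Sridharan and Tewari, 2015). Bandit feedback therefore changes the exponent even with two arms.

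The class in (b) has Littlestone dimension one. The logarithm that Alon et al. (2021) removed from the full-information bound is thus necessary for bandits with general rewards.

Part (c) recovers the $\Omega(\sqrt{KT\log(N/K)})$ bound for $N$ experts of Chase, Ito and Mehalel (2025), whose division of experts into batches we have borrowed.

### 4.3 The cost of model selection

**Corollary 4.4 (Favoring a default policy).** Add a new arm to any class $\Pi$, and let $\pi_0$ always play it. Suppose an algorithm guarantees regret $b_0$ against $\pi_0$ and $b_1$ against every $\pi\in\Pi$. Then, for every integer $1\le n\le T$,

$$(1-n/T)\,b_0+(n/T)\,b_1\ge\tfrac14\,\mathfrak R_n(\Pi).$$

For example, suppose $\mathfrak R_n(\Pi)\ge\sqrt{Cn}$ for $n\ge C\ge1$. Taking $n=\lceil64b_0^2/C\rceil$ gives $b_0b_1=\Omega(CT)$ whenever $C\le b_0\le\sqrt{CT}/8$. Trade-offs of this form were proved for particular classes by Lattimore (2015) and Marinov and Zimmert (2021).

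## 5 Key intuition and underlying theory

We prove Theorem 3.1 by induction on the number $n$ of remaining rounds, writing $\Phi=\mathrm{SV}_{n-1}$.

For $L=1$, a belief tree first splits its root. At a decision node with belief $\mu$, it then specifies a context $x$ and, for each arm, a splitting $\nu_a$ of $\mu$ jointly distributed with a reward $r_a\in[0,1]$. Arm $a$ earns $\mathbb E r_a$, and the comparator earns $\sum_a\mathbb E[r_a\nu_a(a|x)]$. Put $q_a=\mu(a|x)$.

### 5.1 Bounding regret by variation

If the agent plays $a\sim q$, its regret in this round is

$$\sum_a\mathbb E\big[r_a(\nu_a(a|x)-q_a)\big]\le\sum_a\mathbb E\big(\nu_a(a|x)-q_a\big)_+.$$

By induction, its continuation value is at most $\sum_aq_a\mathbb E\Phi(\nu_a)$. The total is at most $G_n(\mu)$. Averaging over the root splitting gives $V_n\le\mathrm{SV}_n$.

### 5.2 Pricing information: from a martingale to an environment

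A martingale in (1) is hard for posterior sampling, but another agent might favor the most informative arms. The environment prevents this by lowering each arm's mean reward by the value of its information. The comparator pays these prices too. Its arm has law $q$, so on average it pays for exactly the information that posterior sampling would collect, and (2) already accounts for that amount.

Assume $V_{n-1}\ge\Phi/2$. Fix $\mu$, $x$ and $(\nu_a)$ as in (2). For $q_a>0$, define the gain and the price of arm $a$ by

$$g_a=\mathbb E\big(\nu_a(a|x)/q_a-1\big)_+,\qquad j_a=\Phi(\mu)-\mathbb E\Phi(\nu_a).$$

Concavity gives $j_a\ge0$, and the objective in (2) equals

$$\Phi(\mu)+\sum_aq_a(g_a-j_a).\tag{5}$$

If $q_a=0$ or $j_a>g_a$, replace $\nu_a$ by the constant $\mu$ and set $g_a=j_a=0$. This does not decrease (5). We may therefore assume $0\le j_a\le g_a$ for every arm.

Let $e_a=\mathbf 1\{\nu_a(a|x)>q_a\}$ and $m_a=\mathbb Ee_a$. Then

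$$q_a(m_a+g_a)=\mathbb E[e_a\,\nu_a(a|x)]\le q_a.\tag{6}$$

Hence $m_a+j_a\le1$ when $q_a>0$. The same holds when $q_a=0$, since then $m_a=j_a=0$. So the rewards

$$r_a=\tfrac12\,(1+e_a-m_a-j_a)$$

lie in $[0,1]$.

Arm $a$ has mean reward $(1-j_a)/2$. By (6), the comparator earns $\frac12+\frac12\sum_{a'}q_{a'}(g_{a'}-j_{a'})$. Whichever arm $a$ the agent plays, its regret plus continuation value is at least

$$\frac12\sum_{a'}q_{a'}(g_{a'}-j_{a'})+\frac{j_a}2+\frac{\Phi(\mu)-j_a}2.$$

The terms in $j_a$ cancel, leaving half of (5). Thus $V_n\ge G_n/2$. Since $V_n$ is concave, Lemma 2.2 gives $V_n\ge\mathrm{SV}_n/2$. The remaining claims of Theorem 3.1 follow from Lemma 2.3. $\square$

## 6 Imitation gap and application to RL

Let $L$ be arbitrary. On a belief tree, *posterior sampling* is the strategy

$$\sigma^{\rm PS}(a|w)=Q(wa)/Q(w),$$

taken to be uniform when $Q(w)=0$. It draws a policy from the current posterior, conditioned on agreement with the actions already taken in the episode, and follows that policy for one step. Write $S$ for its path law.

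The laws $Q$ and $S$ share their decision kernels but may have different chance kernels, because transitions can be correlated with the identity of the comparator. In general, no strategy reproduces $Q$.

**Definition 6.1 (Imitation gap).** The *gap* of a belief tree is $\gamma=\min_\sigma\mathrm{TV}(Q,P_\sigma)$. The *cumulative imitation gap* is defined by $\mathrm{IG}_0=0$ and

$$\mathrm{IG}_n(\mu)=\sup_{\text{trees rooted at }\mu}\big\{\gamma+\mathbb E_S\,\mathrm{IG}_{n-1}(\mu_{\rm leaf})\big\}.$$

As with $V_n$, the function $\mathrm{IG}_n$ is concave and $\mathrm{IG}_n\ge\mathrm{IG}_{n-1}$. The gap is a distance computed within one episode, and beliefs always evolve under posterior sampling. The definition thus contains no rewards and no choice between exploration and exploitation.

**Theorem 6.2 (Imitation gap determines regret).** For every policy class, all $K$, $L$ and $T$, and every belief $\mu$,

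$$\tfrac1{500}\,\mathrm{IG}_T(\mu)\le V_T(\mu)\le300\,\mathrm{IG}_T(\mu).$$

Moreover, put $I=\mathrm{IG}_T(\mu)$. Under any finitely supported prior on comparators and environments with comparator marginal $\mu$, posterior sampling has Bayesian regret at most

$$I\cdot\min\{2L,\ 8\log(7T/I)\}.$$

With Lemma 2.3, this determines the minimax regret and all achievable profiles up to universal constants.

The proof, in Appendix C, again prices information, but it must handle two new difficulties. Prices accumulate along a path, and the comparator may visit expensive nodes much more often than posterior sampling does. We stop releasing information when either occurs. A weak-type inequality for martingale transforms shows that a constant fraction of the gap survives, whatever the episode length.

## 7 Conclusion and future directions

When rewards are unrestricted, an adaptive environment can charge for information, and deliberate information seeking then gains little in the worst case. This yields a factor-two formula for contextual bandits and a constant-factor formula for reinforcement learning with adversarial dynamics.

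Three questions remain. First, our lower bounds use adaptive environments, so they do not characterize regret against oblivious ones. Second, a structured model class, such as linear rewards or fixed Markov dynamics, may not contain the prices our construction needs. Third, it would be useful to identify classes for which the potential $\mathrm{SV}_n$ can be approximated efficiently.

## Appendix A Proofs for duality and the algorithm

### A.1 Proof of Lemma 2.2

Take a sampled martingale of length $n$. On each atom of $\mathcal F_n$, attach a nearly optimal sampled martingale of length $n'$ with prior $\mu_n$, merging its initial $\sigma$-field into $\mathcal F_n$. This replaces $\mu_n$ by a splitting of it. By Jensen's inequality, the expected $n$-th summand does not decrease. This proves the last claim, and its one-step case gives "$\ge$" in the recursion.

For "$\le$", condition on an atom of $\mathcal F_0$, and let $\nu_a$ have the law of $\mu_1$ given $a_1=a$. Arms of probability zero contribute nothing to (2). On each atom of $\mathcal F_1$, the remaining process is a sampled martingale with prior $\mu_1$, so it contributes at most $\mathrm{SV}_{n-1}(\mu_1)$. The total is at most $\mathbb EG_n(\mu_0)$. $\square$

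### A.2 Proof of Lemma 2.3

**Necessity.** Fix $\mu$ and $\varepsilon>0$, and draw $\pi^*\sim\mu$. In each round, take a tree and reward that are $\varepsilon$-optimal in (3) for the current belief and the number of remaining rounds. At each chance node $v$ with $\mu_v(\pi^*)>0$, independently select a child $w$ with probability $P(w|v)\mu_w(\pi^*)/\mu_v(\pi^*)$. These selections define $M_t$. The agent's actions then determine a leaf, whose belief becomes the current belief.

Condition on the earlier leaves, and assume inductively that the current belief is the law of $\pi^*$. By telescoping, the probability that $\pi^*=\pi$ and the selections agree with the path to $v$ is

$$P(v)\,\mu_v(\pi).\tag{7}$$

The algorithm acts as some strategy $\sigma$ on the tree. By (7), the leaf has law $P_\sigma$, the posterior at the leaf is $\mu_{\rm leaf}$, and $\mathbb Ef_{M_t}(\pi^*)=\mathbb E_Qr$. Backward induction shows that the expected regret against $\pi^*$ is at least $V_T(\mu)-T\varepsilon$.

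For each value of $\pi^*$, this environment is a finite mixture of deterministic environments. An achievable $b$ therefore satisfies $\langle\mu,b\rangle\ge V_T(\mu)-T\varepsilon$. Let $\varepsilon\to0$.

**Sufficiency.** Represent an algorithm by its realization plan, which records the product of its action probabilities along every history. Plans form a convex set that is compact in the product topology. For a policy and a deterministic environment, regret is an affine function of finitely many coordinates.

Suppose $b$ is not achievable. By compactness, there are finitely many policy–environment pairs whose constraints cannot all be met. By Lemma D.1, some law on these pairs gives every algorithm expected regret greater than $\langle\mu,b\rangle$, where $\mu$ is the marginal of the policy $\pi^*$.

Under this law, the possible posteriors of $\pi^*$ within a round form a belief tree, with the observed reward at each leaf. Bayes' rule gives (7) for the event that $\pi^*=\pi$ and $M_t$ agrees with the path to $v$. Hence the comparator's conditional expected reward is $\mathbb E_Qr$. Playing a minimizer of (3) for this tree in each round gives expected regret at most $V_T(\mu)$. Thus $V_T(\mu)>\langle\mu,b\rangle$. $\square$

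### A.3 Proof of Theorem 3.2

We first show by induction that $\mathrm{SV}_n$ is continuous. By Carathéodory's theorem, the splittings in Lemma 2.2 need only $|\Pi|+1$ values. Each is generated by a kernel $k(y|\pi)$, with unnormalized posteriors $(k(y|\pi)\mu(\pi))_\pi$. By homogeneity, the objective in (2) is a continuous function of $\mu$, the kernels and the matrix $(\pi(a|x))_{\pi,a}$. These lie in a compact set, so the objective is uniformly continuous and $G_n$ is continuous. The same argument applies to the outer splitting.

Thus $\mathrm{AIR}_b$ is continuous, and it is concave in $(\alpha,\beta)$ on a compact convex domain. Kakutani's fixed point theorem, applied to $(\alpha,\beta)\mapsto\arg\max\mathrm{AIR}_b(\alpha(\cdot|x);\cdot,\cdot)$, gives a solution to Step 1. At this solution, the computation in Section 5.1 gives

$$\max\mathrm{AIR}_b(p;\cdot,\cdot)=\mathrm{AIR}_b(p;\alpha,\beta)\le\mathrm{SV}_n(\alpha)-\langle\alpha,b\rangle\le0.$$

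For Step 2, consider any law of $(\pi,y)$, with corresponding parameters $(\alpha',\beta')$. A continuous concave function on the simplex is the infimum of its linear majorants. Therefore the infimum, over $(n-1)$-feasible vectors, of the expected left side of (4) minus $\langle\alpha',b\rangle$ equals $\mathrm{AIR}_b(p;\alpha',\beta')\le0$. Lemma D.1 then gives vectors satisfying (4).

Now average (4) over bits $y_a$ whose means are the true rewards. The conditional expected regret of the round, plus the expected new value of $b(\pi)$, is at most the old value plus $\varepsilon$. Sum over rounds and note that a $0$-feasible vector is nonnegative. The last claim follows from Theorem 3.1. $\square$

## Appendix B Proofs for contextual bandit applications

### B.1 Proof of Theorem 4.1

Given a sampled martingale, draw $\pi^*$ with conditional law $\mu_T$ given $\mathcal F_T$. Write

$$\mathcal F_t'=\mathcal F_{t-1}\vee\sigma(a_t),\qquad D_tU=\mathbb E[U|\mathcal F_t]-\mathbb E[U|\mathcal F_t'],$$

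$$Z_t=\pi^*(a_t|x_t),\qquad q_t=\mathbb E[Z_t|\mathcal F_t']=\mu_{t-1}(a_t|x_t).$$

The expected sum in (1) is $\frac12\mathbb E\sum_t|D_tZ_t|/q_t$. Also $\mathbb E[1/q_t]\le K$.

Choose $g_j$ from a minimal $2^{-j}$-cover so that it approximates $\pi^*$ on $x_{1:T}$. Set $\ell_{0,t}=0$ and

$$\ell_{j,t}=\max\{\ell_{j-1,t},\ g_j(a_t|x_{1:t})-2^{-j}\},\qquad u_{j,t}=\ell_{j,t}-\ell_{j-1,t}.$$

Then $0\le Z_t-\ell_{j,t}\le2^{1-j}$ and $0\le u_{j,t}\le\min\{Z_t,2^{2-j}\}$. The remainder $Z_t-\ell_{m,t}$ contributes at most $2^{-m}KT$. Moreover,

$$\mathbb E[u_{j,t}^2/q_t^2]\le2^{2-j}\,\mathbb E[Z_t/q_t^2]\le2^{2-j}K.$$

Let $\kappa_{j,t}$ be the KL divergence between the laws of $(g_1,\dots,g_j)$ given $\mathcal F_t$ and given $\mathcal F_t'$. The chain rule for mutual information gives $\mathbb E\sum_t\kappa_{j,t}\le\sum_{i\le j}\log N(2^{-i})$. Since $u_{j,t}$ is a function of $(g_1,\dots,g_j)$ and $\mathcal F_t'$-measurable variables, Lemma D.2 gives

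$$|D_tu_{j,t}|^2\le2\big(\mathbb E[u_{j,t}^2|\mathcal F_t]+\mathbb E[u_{j,t}^2|\mathcal F_t']\big)\kappa_{j,t}.$$

By Cauchy–Schwarz,

$$\frac12\,\mathbb E\sum_t\frac{|D_tu_{j,t}|}{q_t}\le2\sqrt{2^{-j}KT}\sum_{i\le j}\sqrt{\log N(2^{-i})}.$$

Sum over $j\le m$ and use $2/(1-2^{-1/2})<7$. $\square$

### B.2 Proof of Lemma 4.2

Maintain numbers $\theta_{u,i}$, initially $1/2$. The current belief is the average of $\lambda_{u,z}$ when $u$ is uniform and, given $u$, the bits $z_i$ are independent with means $\theta_{u,i}$. Put $m=\lceil\sqrt{2sn/(kd)}\rceil$ and $\delta=1/(4m)$. Call $(u,i)$ *active* while $|\theta_{u,i}-1/2|<1/4$.

In each round, choose a context $x^i$ uniformly. If the sampled arm is $a^u$ and $(u,i)$ is active, add $\pm\delta$ to $\theta_{u,i}$ with equal probabilities. Otherwise change nothing. The belief is affine in each $\theta_{u,i}$, so this is a sampled martingale.

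Arm $a^u$ has probability $s\theta_{u,i}/k$ at $x^i$. An active pair is therefore updated with probability between $s/(4kd)$ and $s/(kd)$ per round. It follows that $\mathbb E(\theta_{u,i}-1/2)^2\le n\delta^2s/(kd)$ throughout. By Chebyshev's inequality, a pair is inactive with probability at most $sn/(m^2kd)\le1/2$.

The expected number of updates is thus at least $sn/8$. Each contributes $\delta/(2\theta_{u,i})\ge1/(8m)$ to (1) in expectation. Since $m\le\max\{1,2\sqrt{2sn/(kd)}\}$, the total is at least

$$\frac{sn}{64m}\ge\frac1{200}\min\{sn,\sqrt{skdn}\}.$$

Concavity gives $\mathbb E\,\mathrm{SV}_{n'}(\mu_n)\ge\mathbb E\,\mathrm{SV}_{n'}(\lambda_{u,z})$, and the last claim of Lemma 2.2 completes the proof. $\square$

### B.3 Proof of Corollary 4.3

By Theorem 3.1, it suffices to estimate $\mathrm{SV}_T(\Pi)$.

(a) The Hölder ball has supremum-norm entropy $O(\varepsilon^{-p})$, so Theorem 4.1 gives the upper bound. For small $s$, the ball contains all subset sums of $\Omega(s^{-p})$ disjointly supported bumps of height $s$. Lemma 4.2 with $k=1$ gives $\Omega(\min\{sT,\sqrt{s^{1-p}T}\})$. Take $s$ constant if $p<1$, and $s=T^{-1/(p+1)}$ if $p>1$.

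(b) A policy's behavior on a context sequence is determined by the first time its special context appears, if it does. Hence $N(\varepsilon)\le T+1$, and Theorem 4.1 gives the upper bound.

For the lower bound, start from the uniform belief on $2^j$ policies and pair them. Let $x^i$ be the special context of the first member of pair $i$. Let $\lambda_z$ be uniform on one member of each pair, choosing the first when $z_i=1$. Lemma 4.2 applies with $k=1$, $d=2^{j-1}$ and $s=1/d$. If $2^j\le\sqrt n$, it gains $\sqrt n/200$ in $n$ rounds and leaves a uniform belief on $2^{j-1}$ policies.

Iterate from $j=\ell=\lfloor\frac14\log_2T\rfloor$ with $n=\lfloor T/\ell\rfloor$. For large $T$, the total is at least $\ell\sqrt n/200=\Omega(\sqrt{T\log T})$.

(c) Apply Lemma 4.2 with $s=1$ to the point masses at $\pi_{u,z}$. $\square$

### B.4 Proof of Corollary 4.4

Take a sampled martingale $(\lambda_i)_{i\le n}$ for $\Pi$, and put $\delta=n/T$. Use the beliefs $(1-\delta)\pi_0+\delta\lambda_i$. When the new arm is sampled, keep the belief and the context. Otherwise advance the original martingale by one step, until it ends.

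This is a sampled martingale, and each advancing step has the same ratio in (1) as the original step. The number of opportunities to advance is $\mathrm{Bin}(T,\delta)$, independently of the original martingale. It is at least $n$ with probability at least $1/2$, because an integer mean of a binomial law is a median (Jogdeo and Samuels, 1968).

At least half of the original expected sum is therefore retained. Theorem 3.1 gives $(1-\delta)b_0+\delta b_1\ge\mathrm{SV}_n(\Pi)/4\ge\mathfrak R_n(\Pi)/4$. $\square$

## Appendix C Proofs for RL

### C.1 An imitation lemma

**Lemma C.1.** Consider a belief tree with gap $\gamma$, and put $A(v)=S(v)/Q(v)$ where $Q(v)>0$.

(a) For $t>0$, the $Q$-probability of visiting a node with $|A-1|>t$ is at most $24\gamma+8\gamma/t$.

(b) Some strategy $\tilde\sigma$ satisfies $\mathrm{TV}(Q,P_{\tilde\sigma})\le73\gamma$ and $P_{\tilde\sigma}(v)\ge S(v)/4$ for every $v$.

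(c) $\mathrm{TV}(Q,S)\le\gamma\min\{2L,\ 8\log(7/\gamma)\}$.

**Proof.** Parts (a) and (b) use only that $Q$ is a path law and that $S$ combines the decision kernels of $Q$ with the chance kernels $P$. We may assume that $Q$ has full support. Indeed, mix each of its kernels with a uniform kernel of weight $\eta$, and let $\eta\to0$. The laws and the gap converge, the inequality defining the event in (a) is strict, and the set of strategies is compact.

(a) Let $\sigma$ attain the gap. Along a path drawn from $Q$, put $Y=P_\sigma/Q$ and $B=P_\sigma/S$, so that $Y=AB$. The process $Y$ is a martingale starting at one, with $\mathbb E_Q|Y_{\rm leaf}-1|=2\gamma$. The process $A$ changes only at chance moves, and $B$ only at decision moves.

Let $\tau$ be the first time that $B<1/2$. At chance moves before $\tau$, we have $\Delta A=\Delta Y/B$ with $B\ge1/2$. Thus $A-1$, stopped at $\tau$, is a transform of $Y-1$ by predictable multipliers in $[0,2]$. Lemma D.3 gives

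$$Q\Big(\max_{i\le\tau}|A_i-1|\ge t\Big)\le8\gamma/t.$$

At time $\tau$, either $A>3/2$ or $Y<3/4$. The last display and Doob's inequality give

$$Q(\tau<\infty)\le16\gamma+8\gamma=24\gamma.$$

Together these bounds prove (a).

(b) Call a node *good* if $B\ge1/2$ at it and at all its ancestors. For a good decision node $w$, let $\rho(w)$ be the $Q$-probability of moving next to a node that is not good. Set $\rho=0$ elsewhere. Let $\Gamma(v)$ be the sum of $\rho$ along the path up to and including $v$. Then $\mathbb E_Q\Gamma(\mathrm{leaf})=Q(\tau<\infty)$.

At good decision nodes with $\Gamma(w)\le1/2$, define

$$\tilde\sigma(a|w)=(1-\rho(w))\,\sigma(a|w)+Q(a|w)\,\mathbf 1\{wa\text{ is not good}\}.$$

Elsewhere, use posterior sampling, which leaves $P_{\tilde\sigma}/S$ unchanged.

While the displayed rule is in use and the path stays good, $P_{\tilde\sigma}/S=B\prod(1-\rho)\ge1/4$. A move to a node that is not good cannot decrease this ratio. Hence $P_{\tilde\sigma}\ge S/4$ everywhere.

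At a good leaf with $\Gamma\le1/2$, we have $P_{\tilde\sigma}/Q\ge Y(1-\Gamma)$. It follows that, at every leaf,

$$(1-P_{\tilde\sigma}/Q)_+\le(1-Y)_++2\Gamma+\mathbf 1\{\tau<\infty\}.$$

Taking expectations under $Q$ gives $\mathrm{TV}(Q,P_{\tilde\sigma})\le\gamma+48\gamma+24\gamma$.

(c) We have $\mathrm{TV}(Q,S)=\int_0^1Q(1-A_{\rm leaf}>t)\,dt$. For $\gamma\le1/8$, part (a) bounds this by

$$24\gamma+\int_0^1\min\{1,8\gamma/t\}\,dt\le8\gamma\log(7/\gamma).$$

For larger $\gamma$, the last expression exceeds one.

For the other bound, couple $Q$ and $S$ one move at a time. Only the $L$ chance levels below the root can separate them. Each such level contributes at most

$$\frac12\sum_{v,w}|Q(w)-Q(v)P(w|v)|\le\frac12\sum_w|Q(w)-P_\sigma(w)|+\frac12\sum_v|P_\sigma(v)-Q(v)|\le2\gamma,$$

where $v$ ranges over that level and $w$ over its children. $\square$

### C.2 Proof of Theorem 6.2

We use induction on $n$, with $\Phi=\mathrm{IG}_{n-1}$. Given a tree rooted at $\mu$, define the price of a chance node and the total expected price by

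$$j(v)=\Phi(\mu_v)-\sum_wP(w|v)\Phi(\mu_w)\ge0,\qquad J=\sum_vS(v)j(v).$$

For every strategy, telescoping gives

$$\mathbb E_\sigma\Phi(\mu_{\rm leaf})=\Phi(\mu)-\sum_vP_\sigma(v)j(v).\tag{8}$$

In particular, $\mathrm{IG}_n(\mu)=\Phi(\mu)+\sup_{\rm trees}(\gamma-J)$.

**Upper bound.** Assume $V_{n-1}\le300\Phi$. For any tree and reward, use the strategy from Lemma C.1(b). By (8), the objective in (3) is at most

$$73\gamma+300\big(\Phi(\mu)-J/4\big)\le300\Phi(\mu)+75\big(\mathrm{IG}_n(\mu)-\Phi(\mu)\big)\le300\,\mathrm{IG}_n(\mu).$$

The last step uses $\mathrm{IG}_n\ge\Phi$.

**Lower bound.** Put $c=1/500$ and assume $V_{n-1}\ge c\Phi$. We show that $V_n(\mu)\ge c(\Phi(\mu)+\gamma-J)$ for every tree. If $J\ge\gamma$, this follows from $V_n\ge V_{n-1}$. Suppose therefore that $J<\gamma$.

On each path, *cut* at the first chance node $v$, if any, at which one of the following holds:

- $Q(v)>2S(v)$;
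- the sum of the prices along the path, including $j(v)$, exceeds four.

Replace every belief below a cut node $v$ by $\mu_v$. The result is a belief tree with the same laws $P_\sigma$. Let $Q'$, $S'$ and $\gamma'$ denote its comparator law, posterior sampling law and gap.

Up to and including the cut nodes, $Q'=Q$ and $S'=S$. Hence $\gamma\le\gamma'+Q(\text{cut})$.

Apply Lemma C.1(a) to the new tree with $t=1/2$. It shows that cuts with $Q(v)>2S(v)$ have total $Q$-probability at most $40\gamma'$. At all other cuts $Q\le2S$, so Markov's inequality bounds their $Q$-probability by $2J/4$. Therefore $\gamma\le41\gamma'+\gamma/2$, which gives

$$\gamma'\ge\gamma/82.$$

Let $Z(\mathrm{leaf})$ be the total price along a path in the new tree. This is the sum of $j(v)$ over the chance nodes strictly before the cut, or over all chance nodes if the path has no cut. Thus $0\le Z\le4$. At these nodes $Q'\le2S$, so $\mathbb E_{Q'}Z\le2J\le2\gamma$.

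By Lemma D.1, there is a function $r_0$ from leaves to $[0,1]$ such that $\mathbb E_{Q'}r_0-\mathbb E_\sigma r_0\ge\gamma'$ for every $\sigma$. Use the reward

$$r=\tfrac12(1+r_0)-cZ\in[0,1].$$

By (8) for the new tree, the objective in (3) is, for every $\sigma$, at least

$$\frac{\gamma'}2-c\,\mathbb E_{Q'}Z+c\,\mathbb E_\sigma Z+c\big(\Phi(\mu)-\mathbb E_\sigma Z\big)\ge c\Phi(\mu)+\Big(\frac1{164}-2c\Big)\gamma\ge c\big(\Phi(\mu)+\gamma\big).$$

This completes the induction.

**Posterior sampling.** As in Appendix A.2, a prior induces a belief tree in each round. Let $\gamma_t$ be its gap. Under posterior sampling, the recursion in Definition 6.1 gives $\mathbb E\sum_t\gamma_t\le\mathrm{IG}_T(\mu)$. The conditional regret in round $t$ is at most $\mathrm{TV}(Q,S)$ for that round's tree. Apply Lemma C.1(c) and Jensen's inequality, noting that $\gamma\log(7/\gamma)$ is concave and increasing on $[0,1]$. $\square$

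## Appendix D Technical background

**Lemma D.1 (Minimax theorem; Sion, 1958).** Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $Y$ compact. If $\psi$ is affine in each argument, then $\inf_X\max_Y\psi=\max_Y\inf_X\psi$.

**Lemma D.2 (Change of measure).** For distributions $P,Q$ on a finite set and any real function $u$,

$$|\mathbb E_Pu-\mathbb E_Qu|^2\le2\big(\mathbb E_Pu^2+\mathbb E_Qu^2\big)\,\mathrm{KL}(P,Q).$$

To see this, factor $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$, apply Cauchy–Schwarz, and use $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P,Q)$.

**Lemma D.3 (Weak-type inequality; Burkholder, 1979).** Let $(f_i)_{i=0}^m$ be a real martingale with $f_0=0$. Let $g_i=\sum_{l\le i}v_l(f_l-f_{l-1})$, where each $v_l$ is predictable and $|v_l|\le1$. Then, for every $t>0$,

$$\mathbb P\Big(\max_i|g_i|\ge t\Big)\le\frac{2\,\mathbb E|f_m|}{t}.$$
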